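# The variance of the degrees of freedom estimate in partial least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial least squares regression the degrees of freedom are estimated from the trace of the Fréchet derivative of the prediction. For Gaussian noise and a data matrix of full column rank we bound the variance of this estimate from above and below. The bounds involve a residual norm and the angles between the singular vectors and a Krylov subspace. Apart from an additive squared residual, they agree up to factors polynomial in the number of variables, the signal size, the condition number and the inverse relative spectral gaps. The lower bound holds for every unbiased estimator. For Gaussian data matrices, with both dimensions and the number of steps growing proportionally and a sublinear signal-to-noise ratio, we find the exponential rate of the variance. Above a critical aspect ratio the rate is positive for a range of step counts. We also show that the variance is polynomially bounded when the condition number is at most 3, and that it can be exponentially large under any larger bound.

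*MSC:* 62J05, 65F10

*Keywords:* Partial least squares, Golub–Kahan bidiagonalization, Fréchet derivative, Degrees of freedom, Unbiased estimation

## 1. Introduction

Partial least squares (PLS) regression fits a linear model by projecting the response onto a Krylov subspace generated by the response itself. It is equivalent to Golub–Kahan (GK) bidiagonalization stopped after $k$ steps [1]. To choose $k$ by an information criterion, one needs the degrees of freedom of the fit.

Let $X\in\mathbb R^{m\times n}$ have rank $n$, and let
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_m).$$
Denote the prediction after $k$ steps by $F_k(y)$ and its Fréchet derivative by $J_k$. Krämer and Sugiyama [2] proposed
$$D_k=1+\operatorname{tr}J_k$$
as an unbiased estimate of the degrees of freedom, $\mathrm{df}_k=1+\operatorname{tr}\operatorname{Cov}(F_k(y),y)$. The constant 1 stands for an intercept and plays no role here. Eldén [3] derived an algorithm for $J_k$ from perturbation theory for the GK factorization. His experiments indicate that it computes $D_k$ reliably, and that the eigenvalues of $J_k$ approach those of an orthogonal projection.

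We ask how accurate any method for this task can be. We assume exact arithmetic and no truncation of the bidiagonalization, so that the only error in $D_k$ is statistical.

Let $w_1,\dots,w_n$ be the left singular vectors of $X$, and put $\mu_i=w_i^TX\beta$. Apply $k$ steps of PLS to the vector $w_1+\dots+w_n$. Let $\rho$ be the norm of the residual, and $s_i$ the distance from $w_i$ to the span of the $k$ score vectors. Our main result (Theorems 4 and 6) is that, if $X$ has more than $k$ distinct singular values,
$$\rho^2+\operatorname{Var}D_k\quad\text{is of the order}\quad \rho^2\Big(1+\max_i\frac{e^{-\mu_i^2/2}}{s_i}\Big).\tag{1}$$
This holds up to factors polynomial in $n$ and $1+\max_i|\mu_i|$. In the lower bound there is also a polynomial dependence on the condition number and the inverse relative spectral gaps. No unbiased estimator has smaller variance than $D_k$. Thus unbiased estimation breaks down when a singular vector that carries little signal converges much faster than the squared residual.

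This happens for ordinary data matrices.

- If the squared singular values are $j^{-\nu}$, the variance is $(k!)^\nu$ up to factors $e^{O(k)}n^{O(1)}$, for bounded $\mu_1$ and polynomially bounded signal.
- If $X$ has independent standard normal entries, $\|\beta\|^2=o(n)$, and $m,n,k$ grow proportionally, the variance has an explicit exponential rate. It is exponentially large for a range of $k/n$ once $n/m$ exceeds a threshold, numerically about $0.446$.
- Over all $X$ with condition number at most $K$, the variance is polynomially bounded in $n$ and the signal size if and only if $K\le3$.

The large variance comes from rare responses. The mean absolute error of $D_k$ is at most a polynomial multiple of $\rho$, so our results do not conflict with the experiments in [3]. The lower bound concerns exactly unbiased estimators. We do not analyze the truncated approximations in [3, Section 4].

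Formulas for the derivative are given in [2], and for the conjugate gradient method by Gratton, Titley-Peloquin, Toint and Tshimanga Ilunga [4], who also bound its norm for a given right hand side. Blazère, Loubes and Gamboa [5] express the residual polynomial explicitly in terms of the response. Foschi [6] exhibits responses for which the estimated degrees of freedom are negative or very large. Bellec and Zhang [7] bound the variance of a general divergence from above by second moments of the Jacobian. We are not aware of earlier lower bounds for $\operatorname{Var}D_k$, or of a determination of its order.

Section 2 recalls the polynomial formulation of PLS. In Section 3 we study perturbations of a single coordinate of the response and prove (1). The examples are in Section 4, with two of the proofs in the appendices.

### 1.1. Notation

We write $A=XX^T$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and $\Pi$ for the orthogonal projector onto the range of $X$. We assume throughout that more than $k\ge1$ of the $\lambda_j$ are distinct. The coordinates $z_j=w_j^Ty$ are independent $N(\mu_j,1)$ variables, and $\varphi$ is the standard normal density. Put $b=1+\max_j|\mu_j|$. The notation $P\lesssim Q$ means $P\le(nb)^CQ$ for an absolute constant $C$.

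## 2. Partial least squares regression

The GK score vectors form a matrix $U_k$ whose columns are an orthonormal basis of $\operatorname{span}\{Ay,\dots,A^ky\}$, and $F_k(y)=U_kU_k^Ty$. Define
$$\langle p,q\rangle_z=\sum_jz_j^2\,p(\lambda_j)q(\lambda_j),\qquad \mathcal Q=\{q:\deg q\le k,\ q(0)=0\}.$$
We call $z$ *regular* if $\|\cdot\|_z$ is a norm on $\mathcal Q$. Every $z$ with at most one zero component is regular. For regular $z$,
$$\Pi y-F_k(y)=r_z(A)\Pi y,$$
where $r_z$ minimizes $\|\cdot\|_z$ over $1+\mathcal Q$, and hence is orthogonal to $\mathcal Q$. Put
$$\rho(z)=\|r_z\|_z,\qquad h_i(z)=\|U_k^Tw_i\|^2,\qquad s_i(z)=\sqrt{1-h_i(z)}.$$
The quantities $\rho$ and $s_i$ in (1) are the values at $z=\mathbf 1=(1,\dots,1)^T$. The minimum property gives
$$\rho\min_j|z_j|\le\rho(z)\le\rho\max_j|z_j|,\qquad \mathbb E\rho(z)^2\le b^2\rho^2,\qquad \rho^2\le n.\tag{2}$$

The following form of the derivative is known [2,4]. We include the short proof.

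**Lemma 1.** *For regular $z$ we have $\Pi-J_k=(I-2U_kU_k^T)\,r_z(A)\Pi$. Consequently,*
$$\|\Pi-J_k\|_F^2=\sum_jr_z(\lambda_j)^2,\qquad n+1-D_k=\sum_j\big(1-2h_j(z)\big)r_z(\lambda_j).\tag{3}$$

**Proof.** Let a dot denote differentiation in the direction $\dot y$. Then $(\Pi-J_k)\dot y=r_z(A)\Pi\dot y+\dot r(A)y$, with $\dot r\in\mathcal Q$. Differentiating $y^Tq(A)r_z(A)y=0$ for $q\in\mathcal Q$ shows that $2r_z(A)\Pi\dot y+\dot r(A)y$ is orthogonal to the range of $U_k$. Since $\dot r(A)y$ lies in that range, it equals $-2U_kU_k^Tr_z(A)\Pi\dot y$. Finally, $I-2U_kU_k^T$ is orthogonal, which gives the norm in (3). $\square$

## 3. The variance of the estimate

### 3.1. Perturbation theory

For regular $z$, let $N_{z,i}\in\mathcal Q$ be defined by $\langle N_{z,i},q\rangle_z=q(\lambda_i)$ for all $q\in\mathcal Q$. Then $N_{z,i}(\lambda_i)>0$. The projection of $w_i$ onto the range of $U_k$ is $z_iN_{z,i}(A)y$, so $h_i(z)=z_i^2N_{z,i}(\lambda_i)$. Changing one coordinate of $z$ is a rank-one update of a least squares problem.

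**Lemma 2.** *Let $z$ and $z'$ be regular and differ only in component $i$. With $u=z_i'^2-z_i^2$,*
$$N_{z',i}=\frac{N_{z,i}}{1+uN_{z,i}(\lambda_i)},\qquad r_{z'}=r_z-u\,r_z(\lambda_i)N_{z',i},\tag{4}$$
*and the denominator is positive.*

**Proof.** For $q\in\mathcal Q$ we have $\langle N_{z,i},q\rangle_{z'}=(1+uN_{z,i}(\lambda_i))q(\lambda_i)$ and $\langle r_z,q\rangle_{z'}=u\,r_z(\lambda_i)q(\lambda_i)$. This gives (4). The denominator is the quotient of two positive numbers, $N_{z,i}(\lambda_i)$ and $N_{z',i}(\lambda_i)$. $\square$

Fix $i$, assume $z_j\ne0$ for $j\ne i$, and let $z^0$ be $z$ with component $i$ replaced by zero. Write $r^0=r_{z^0}$ and $N^0=N_{z^0,i}$, and put
$$L_i(z)^2=N^0(\lambda_i)=\max_{0\ne q\in\mathcal Q}\frac{q(\lambda_i)^2}{\sum_{j\ne i}z_j^2q(\lambda_j)^2},\qquad L_i=L_i(\mathbf 1).\tag{5}$$
None of these depends on $z_i$. By Lemma 2,
$$r_z(\lambda_i)=\frac{r^0(\lambda_i)}{1+z_i^2L_i(z)^2},\qquad s_i(z)^2=\frac1{1+z_i^2L_i(z)^2}.\tag{6}$$
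In particular $s_i^{-2}=1+L_i^2$. From (5),
$$\frac{L_i}{\max_{j\ne i}|z_j|}\le L_i(z)\le\frac{L_i}{\min_{j\ne i}|z_j|}.\tag{7}$$
Thus, as a function of $z_i$, the value $r_z(\lambda_i)$ has a peak of width $1/L_i(z)$ at zero. Near zero the density of $z_i$ satisfies
$$e^{-3/2}\varphi(\mu_i)\le\varphi(\eta-\mu_i)\le e\,\varphi(\mu_i),\qquad|\eta|\le1/b.\tag{8}$$
The peak may be very high, but its area is controlled by the residual.

**Lemma 3.** *Let $z(\eta)$ have component $j$ equal to $\eta$ and the other components fixed, and let $z(1)$ be regular. For every $f\ge0$,*
$$\int|r_{z(\eta)}(\lambda_j)|\,f(\eta)\,d\eta\le\sqrt2\,\rho(z(1))\big(\|f\|_1+\pi\|f\|_\infty\big).$$

**Proof.** Put $h=h_j(z(1))$. The residual is orthogonal to the score vectors, so $|r_{z(1)}(\lambda_j)|\le\sqrt{1-h}\,\rho(z(1))$. By (4), for $\eta\ne0$,
$$|r_{z(\eta)}(\lambda_j)|\le\rho(z(1))\,\frac{\sqrt{1-h}}{1-h+h\eta^2}.$$
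If $h\le1/2$, the fraction is at most $\sqrt2$. Otherwise its integral is at most $\pi/\sqrt h\le\sqrt2\,\pi$. $\square$

### 3.2. The upper bound

Define
$$Z_i=e^{-\mu_i^2/2}\rho^2/s_i.$$

**Theorem 4.** *For every $X$ and $\beta$,*
$$\mathbb E|n+1-D_k|\lesssim\rho,\qquad \operatorname{Var}D_k\le n\,\mathbb E\|\Pi-J_k\|_F^2\lesssim\rho^2+\max_iZ_i.$$

**Proof.** Fix $i$ and put $M=1+\max_{j\ne i}|z_j|$, so that $\mathbb EM^2\lesssim1$. Lemma 3 with $f=\varphi(\cdot-\mu_i)$, together with (2), gives $\mathbb E|r_z(\lambda_i)|\lesssim\rho$. The first claim follows from (3), since $|1-2h_j|\le1$. For the second it suffices to prove $\mathbb E\,r_z(\lambda_i)^2\lesssim\rho^2+Z_i$.

If $|z_i|\ge1/b$, then $|r_z(\lambda_i)|\le b\rho(z)$. If $|z_i|<1/b$, we use $r_z(\lambda_i)^2\le|r^0(\lambda_i)|\,|r_z(\lambda_i)|$, the bound (8), and Lemma 3 with $f$ the indicator of $[-1,1]$. Hence
$$\mathbb E\,r_z(\lambda_i)^2\lesssim\rho^2+e^{-\mu_i^2/2}\rho\;\mathbb E\big[M|r^0(\lambda_i)|\big].\tag{9}$$
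Since $r^0-r_{\mathbf 1}\in\mathcal Q$, the definition of $L_i$ gives
$$|r^0(\lambda_i)|\le(1+L_i)\rho+L_i\sum_{j\ne i}|r^0(\lambda_j)|.$$
For $j\ne i$ we have $M\le(1+|z_j|)M'$, where $M'=1+\max_{l\ne i,j}|z_l|$ (and $M'=1$ if $n=2$). Apply Lemma 3 to component $j$ of $z^0$, with $f(\eta)=(1+|\eta|)\varphi(\eta-\mu_j)$. Both norms of $f$ are at most $2b$, so
$$\mathbb E\big[M|r^0(\lambda_j)|\big]\lesssim\rho\,\mathbb EM'^2\lesssim\rho.$$
The expectation on the right of (9) is therefore $\lesssim(1+L_i)\rho\le\sqrt2\,\rho/s_i$. $\square$

### 3.3. The lower bound

Let $\lambda_i$ be simple. For $j\ne i$ put $\omega_j=\lambda_j/|\lambda_i-\lambda_j|$, and define
$$\delta_i=\frac{\omega_{\min}}{\omega_{\max}}\ge\frac{\lambda_n\min_{j\ne i}|\lambda_i-\lambda_j|}{\lambda_1^2}.\tag{10}$$
We must show that the height $|r^0(\lambda_i)|$ of the peak is often comparable to $\rho L_i$. For particular responses it may vanish by cancellation. The next lemma will imply that the height and its derivatives cannot all be small.

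**Lemma 5.** *If $\lambda_i$ is simple and $z_j\ne0$ for $j\ne i$, then*
$$|r^0(\lambda_i)|+\sum_{j\ne i}z_j^2\,|r^0(\lambda_j)N^0(\lambda_j)|\ge\tfrac12\,\delta_i\,\rho\,L_i(z)\min_{j\ne i}|z_j|.\tag{11}$$

**Proof.** All inner products are those of $z^0$. Put $L=L_i(z)$, $v=N^0/L$ and $\Delta=r^0(\lambda_i)/L$. Then $\|v\|=1$, and $p=r^0-\Delta v$ satisfies
$$p(0)=1,\qquad p(\lambda_i)=0,\qquad\langle p,q\rangle=-\Delta\langle v,q\rangle\quad(q\in\mathcal Q).$$
The polynomial $g(\lambda)=\lambda p(\lambda)/(\lambda_i-\lambda)$ belongs to $\mathcal Q$. Write $g=cv+g_0$ with $g_0\perp v$. Then $|c|\le\|g\|\le\omega_{\max}\|p\|$. Also $g_0(\lambda_i)=0$, so $g_1(\lambda)=\lambda g_0(\lambda)/(\lambda_i-\lambda)$ belongs to $\mathcal Q$, and
$$\|g_0\|^2=\langle g,g_0\rangle=\langle p,g_1\rangle=-\Delta\langle v,g_1\rangle\le|\Delta|\,\omega_{\max}\|g_0\|.$$
Let $S=\sum_{j\ne i}z_j^2|p(\lambda_j)v(\lambda_j)|$, and note that $S\ge|\langle p,v\rangle|=|\Delta|$. We obtain
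$$\omega_{\min}\|p\|^2\le\sum_{j\ne i}z_j^2|p(\lambda_j)g(\lambda_j)|\le|c|S+\|p\|\,\|g_0\|\le2\omega_{\max}\|p\|S.$$
Thus $S\ge\delta_i\|p\|/2$. Since $p(0)=1$ and $p(\lambda_i)=0$, we have $\|p\|\ge\rho\min_{j\ne i}|z_j|$. By the triangle inequality, $LS$ is at most the left hand side of (11). $\square$

We can now prove the lower bound.

**Theorem 6.** *The estimate $D_k$ is unbiased for $\mathrm{df}_k$. Let $T$ be any estimator, possibly randomized, that is unbiased for $\mathrm{df}_k$ for all $\beta$. Then for every $\beta$ and every simple eigenvalue $\lambda_i$,*
$$\delta_i^2Z_i\lesssim\rho^2+\operatorname{Var}D_k\le\rho^2+\operatorname{Var}T.$$

**Proof.** By (6), $w_j^TF_k(y)$ is a smooth function of $z_j$ for almost all values of the other coordinates. Its derivative is integrable by Theorem 4, so Stein's lemma [8] gives $\mathbb ED_k=\mathrm{df}_k$. The statistic $z$ is complete and sufficient for $\beta$, and $D_k$ is a function of $z$. The Lehmann–Scheffé theorem [9] then gives $\operatorname{Var}D_k\le\operatorname{Var}T$.

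To prove the first inequality, put
$$a=\frac1{8n},\qquad\bar a=4nb,\qquad\vartheta=\frac{\delta_i\,a\,\rho L_i}{2n\bar a},\qquad\vartheta_0=\frac{\vartheta}{4n\bar a}.$$
Let $\mathcal G$ be the event that $a\le|z_j|\le\bar a$ for all $j\ne i$. Its complement has probability at most $n(a+b^2/\bar a^2)\le1/4$. On $\mathcal G$ the right hand side of (11) is at least $n\vartheta$, by (7).

Consider $\psi=r^0(\lambda_i)$ as a function of one coordinate $z_j$, $j\ne i$. We have $N_{z^0,j}(\lambda_i)=N^0(\lambda_j)$. Therefore (4) shows that $\psi$ is monotone on each of the half-lines $z_j>0$ and $z_j<0$, with
$$z_j\frac{\partial\psi}{\partial z_j}=-2z_j^2\,r^0(\lambda_j)N^0(\lambda_j).$$
If $\mathcal G$ occurs and $|\psi|<\vartheta_0$, then (11) forces $|\partial\psi/\partial z_j|\ge2\vartheta/\bar a$ for some $j$. By monotonicity, the set of $z_j$ where this inequality and $|\psi|<\vartheta_0$ both hold has measure at most $2\vartheta_0\bar a/\vartheta=1/(2n)$. Its conditional probability is at most $1/(4n)$. Summing over $j$, we find that
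$$\mathcal G'=\mathcal G\cap\{|r^0(\lambda_i)|\ge\vartheta_0\}$$
has probability at least $1/2$. This event is independent of $z_i$.

If $\vartheta_0<5n\bar a\rho/a$, then $\delta_iL_i\lesssim1$. In that case $\delta_i^2Z_i\lesssim\rho^2$, and we are done.

Otherwise $L_i\ge b$. Suppose that $\mathcal G'$ occurs and $|z_i|\le a/(2L_i)$. Then $z_i^2L_i(z)^2\le1/4$, and by (6) term $i$ in the trace formula (3) has modulus
$$|r^0(\lambda_i)|\,\frac{1-z_i^2L_i(z)^2}{(1+z_i^2L_i(z)^2)^2}\ge\frac{12}{25}\,\vartheta_0.$$
Each other term is at most $\rho(z)/a\le\bar a\rho/a$ in modulus, so together they contribute at most $\vartheta_0/5$. Thus $|n+1-D_k|\ge\vartheta_0/4$. By (8), this happens with probability at least $e^{-3/2}\varphi(\mu_i)\,a/(2L_i)$. It follows that
$$\delta_i^2Z_i\lesssim\delta_i^2e^{-\mu_i^2/2}\rho^2L_i\lesssim\mathbb E(n+1-D_k)^2.$$
Finally, $|\mathbb E(n+1-D_k)|\lesssim\rho$ by Theorem 4. $\square$

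Theorems 4 and 6 prove (1). They also show that $\rho^2+\mathbb E\|\Pi-J_k\|_F^2$ has the order (1). Hence the derivative can be far from the projector in mean square even when the residual is very small.

## 4. Examples

All lower bounds in this section apply to every unbiased estimator.

### 4.1. Power-law spectra

We first consider collinear data, for which a few steps suffice to make the variance large.

**Corollary 7.** *Let $\lambda_j=j^{-\nu}$ with $\nu>0$, and let $1\le k<n$. With constants depending only on $\nu$,*
$$\log(1+\operatorname{Var}D_k)=\nu\log k!+O\big(k+\mu_1^2+\log(nb)\big).$$

**Proof.** Let $\ell_j$ be a Lagrange polynomial for any subset of the nodes $\lambda_1,\dots,\lambda_{k+1}$. We have $|1-u^\nu|\ge c\min(1,|1-u|)$ for $u>0$, with $c=c(\nu)\in(0,1]$. Therefore
$$|\ell_j(0)|=\prod_{l\ne j}|1-(l/j)^\nu|^{-1}\le c^{-k}(j^j/j!)^2=e^{O(k)}.$$
Interpolating $r_{\mathbf 1}$ at all $k+1$ nodes gives $\rho\ge e^{-O(k)}$.

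For $q\in\mathcal Q$, interpolate $q(\lambda)/\lambda$ at $k$ of the nodes, avoiding $\lambda_i$. Since $|\ell_j(\lambda_i)|\le|\ell_j(0)|\prod_{l\ne j}\lambda_l^{-1}$, we get $L_i\le e^{O(k)}(k!)^\nu$. The choice $q=\lambda\prod_{j=2}^k(1-\lambda/\lambda_j)$ in (5) gives $L_1\ge(1-2^{-\nu})^k(k!)^\nu/\sqrt n$. Finally $\delta_1\ge(1-2^{-\nu})n^{-\nu}$, and Theorems 4 and 6 apply. $\square$

### 4.2. Gaussian data matrices

Large variance does not require isolated singular values. Define
$$\Psi(\xi,\tau)=\int_0^\tau\log\frac{\xi\,(1+\sqrt t)(1+\sqrt{\xi t})\sqrt{1-t}}{(1-\xi t)^{3/2}}\,dt.$$

**Theorem 8.** *Let $X$ have independent $N(0,1)$ entries, independent of the noise. Let $m\ge n\to\infty$, with $n/m\to\xi\in(0,1]$ and $k/n\to\tau\in(0,1)$. Let $\beta$ be deterministic with $\|\beta\|^2=o(n)$. Then*
$$\frac1n\log\operatorname{Var}(D_k\mid X)\to\Psi(\xi,\tau)\quad\text{in probability}.$$

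The proof is in Appendix A. The integrand is strictly increasing in $\xi$. It is negative for $\xi\le1/4$, and equals $2\operatorname{artanh}\sqrt t>0$ for $\xi=1$. Hence there is a threshold $\xi_*\in[1/4,1)$. For $\xi<\xi_*$ the variance is exponentially small for every $\tau$. For $\xi>\xi_*$ it is exponentially large on a nonempty open set of $\tau$.

Numerical evaluation of the integral gives $\xi_*\approx0.446$. With two observations per variable, for instance, $\Psi(0.5,0.9)\approx0.16$.

### 4.3. Bounded condition number

For $K\ge3$ put $\hat K=\sqrt{K^2+3}$ and
$$\Lambda(K)=\frac{\hat K+K}{\hat K-K}\left(\frac{2K-\hat K}{2K+\hat K}\right)^2.$$
One checks that $\Lambda(3)=1$ and $(\log\Lambda)'=2\hat K/(K^2-1)>0$.

**Theorem 9.** *Let $K\ge3$. If $\sqrt{\lambda_1/\lambda_n}\le K$, then for every $\beta$*
$$\operatorname{Var}D_k\lesssim K^{10}\Lambda(K)^k.$$
*Conversely, for every $k$ there is an $X$ with $n=k+2$ and condition number at most $K$ such that, for $\beta=0$,*
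$$\Lambda(K)^k\lesssim1+\operatorname{Var}D_k.$$

The proof is in Appendix B. Thus 3 is the largest condition number that guarantees polynomial variance.

### 4.4. Estimators with a small bias

Unbiasedness cannot be dropped from Theorem 6. In the spirit of the perturbation estimates of Ye [10], define for $0<h\le1$
$$D_k^h=1+\frac1{2h}\sum_jw_j^T\big(F_k(y+hw_j)-F_k(y-hw_j)\big).$$
By (2), the residual $\Pi y-F_k(y)$ has second moment $\lesssim\rho^2$ for all means within distance 1 of $\mu$. Hence $\operatorname{Var}D_k^h\lesssim\rho^2/h^2$.

Differentiating the Gaussian density three times and using the Cauchy–Schwarz inequality, we see that the third derivatives of the expected residual with respect to $\mu_j$ are $\lesssim\rho$. The bias of $D_k^h$ is therefore $\lesssim\rho h^2$. So a polynomially small bias is compatible with polynomial variance for every $X$.

## Appendix A. Proof of Theorem 8

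All statements below hold with probability tending to one. We use the bidiagonal model of a Gaussian matrix [11], which was applied to Krylov solvers by Paquette and Trogdon [12].

*Polynomial factors.* Put $x_\pm=(1\pm\sqrt\xi)^2$. It is known that $\lambda_1/m\to x_+$ and $\lambda_n/m\ge x_--o(1)$ [11,13], and that $\lambda_n\ge n^{-2}$ [14].

Given $\lambda_2,\dots,\lambda_n$, the density of $\lambda_1$ on $(\lambda_2,\infty)$ is proportional to
$$e^{-\lambda/2}\lambda^{(m-n-1)/2}\prod_{j\ge2}(\lambda-\lambda_j).$$
This is $e^{-\lambda/2}$ times an increasing function, so the density is at most $1/2$. Hence $\lambda_1-\lambda_2\ge1/n$, and $\delta_1\ge n^{-O(1)}$ by (10).

The right singular vectors are uniformly distributed, independently of the singular values. This gives $\mu_1^2=o(n)$, and also $b\le n$. It remains to find the exponential rates of $\rho$ and the $s_i$.

Run the GK process with the auxiliary response $y=X(X^TX)^{-1}e_1$. Its coordinate $z_j$ is the first component of the $j$th right singular vector divided by $\sqrt{\lambda_j}$. So $n^{-C}\le|z_j|\le n^C$ for all $j$. By (2), (6) and (7), we may replace $\rho$ and $s_i$ by $\rho(z)$ and $s_i(z)$.

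The process gives $XV_n=U_nB_n$ with $v_1=e_1$. Here $B_n$ is upper bidiagonal, with diagonal $\alpha_j\sim\chi_{m-j+1}$ and superdiagonal $\gamma_j\sim\chi_{n-j}$ [11]. By Gaussian concentration, all $\alpha_j$ and $\gamma_j$ are within $\log n$ of $\sqrt{m-j}$ and $\sqrt{n-j}$, respectively.

*The residual.* The vector $c=U_n^Ty$ solves $B_n^Tc=e_1$, and $X^T(y-F_k(y))=-\gamma_kc_kv_{k+1}$. The last vector has norm $\prod_{j\le k}\gamma_j/\alpha_j$. Hence
$$\frac1n\log\rho^2\to\int_0^\tau\log\frac{\xi(1-t)}{1-\xi t}\,dt.\tag{12}$$

*The angles.* The vector $\zeta=U_n^Tw_i$ is a unit eigenvector of $B_nB_n^T/m$ with eigenvalue $x=\lambda_i/m$, and $s_i(z)^2=\sum_{j>k}\zeta_j^2$. Thus
$$f_{j-1}\zeta_{j-1}=(x-d_j)\zeta_j-f_j\zeta_{j+1},\qquad f_n=0.\tag{13}$$
Uniformly in $t=j/n$, we have $d_j=d(t)+o(1)$ and $f_j=f(t)+o(1)$, where
$$d(t)=1+\xi-2\xi t,\qquad f(t)=\sqrt{\xi(1-t)(1-\xi t)}.$$
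Put $g(t)=\operatorname{artanh}\sqrt t+\operatorname{artanh}\sqrt{\xi t}$ and $I=\int_0^\tau g>0$. For $x\in[x_-,x_+]$ and $t<1$,
$$|x-d(t)|\le x_+-d(t)=2\sqrt\xi+2\xi t=2f(t)\cosh g(t).\tag{14}$$

For $j\le k+1$, (13) maps $(\zeta_j,\zeta_{j+1})$ to $(\zeta_{j-1},\zeta_j)$ by a matrix
$$\begin{pmatrix}2u&-1\\1&0\end{pmatrix}+o(1),\qquad|u|\le\cosh g(t).$$
The entries of the $l$th power of the displayed matrix are, up to sign, Chebyshev polynomials of the second kind in $u$. That power therefore has norm at most $2(l+1)e^{lg(t)}$. For fixed $l$, the same bound holds up to $o(1)$ for a product of $l$ consecutive matrices.

Split the recursion into blocks of length $l$, and let first $n$ and then $l$ tend to infinity. We obtain $1=\|\zeta\|\le e^{nI+o(n)}s_i(z)$, uniformly in $i$.

For $i=1$ we may take $\zeta>0$. The ratios $q_j=\zeta_{j+1}/\zeta_j$, with $q_n=0$, satisfy
$$q_{j-1}=\frac{f_{j-1}}{x-d_j-f_jq_j}.$$
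Fix $t_0\in(0,\tau]$ and $\theta\in(e^{-g(t_0)},1)$. Since $g$ is increasing, (14) shows that $x_+-d(t)-(\theta+1/\theta)f(t)$ is bounded below by a positive constant on $[t_0,1]$. Hence $x-d_j\ge f_{j-1}/\theta+f_j\theta$ for $j\ge t_0n$. Backward induction gives $q_{j-1}\le\theta$ for these $j$. Applying this at the points of a fine partition of $[0,\tau]$ yields $s_1(z)\le e^{-nI+o(n)}$.

The sum of $I$ and the limit in (12) is $\Psi$. Thus both $Z_1$ and $\max_iZ_i$ are $e^{n\Psi+o(n)}$, while $\rho^2$ is exponentially smaller. Theorems 4 and 6 complete the proof. $\square$

## Appendix B. Proof of Theorem 9

We use logarithmic potentials, as is customary in the analysis of Krylov methods; see, e.g., [15]. Scale $X$ so that all $\lambda_j$ lie in $[1,\kappa]$, where $\kappa=K^2$, and put $a=4\kappa/(\kappa+3)\in[3,4)$. The Green function of the complement of $[1,a]$ is
$$G(x)=\operatorname{arcosh}\frac{|2x-1-a|}{a-1}.$$
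Direct calculation gives
$$e^{G(0)}=\frac{2K+\hat K}{2K-\hat K},\qquad e^{G(\kappa)}=\frac{\hat K+K}{\hat K-K},\qquad\Lambda=e^{G(\kappa)-2G(0)}.$$

*A polynomial inequality.* For real $x\notin[1,a]$, the harmonic measure
$$d\sigma_x(t)=\frac{\sqrt{(x-1)(x-a)}}{\pi|x-t|\sqrt{(t-1)(a-t)}}\,dt$$
is a probability measure on $[1,a]$. It satisfies $\int\log|t-\theta|\,d\sigma_x(t)=\log|x-\theta|-G(x)$ for $\theta\in[1,a]$ [16, Section II.4]. Our choice of $a$ makes $\sigma=2\sigma_0-\sigma_\kappa$ a probability measure too:
$$d\sigma(t)=\frac{(\kappa+3)\sqrt a}{2\pi t(\kappa-t)}\sqrt{\frac{a-t}{t-1}}\,dt.$$
Its density is at most $C/\sqrt{t-1}$, with $C$ absolute.

Put $W(\theta)=\int\log|1-t/\theta|\,d\sigma(t)$. On $[1,a]$,
$$\log(\kappa/\theta-1)+W(\theta)=\log\Lambda.\tag{15}$$
On $(a,\kappa)$, the derivative of the left hand side, multiplied by $\theta$, is
$$-\frac{\kappa}{\kappa-\theta}+\int\frac{t\,d\sigma(t)}{\theta-t}.$$
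This expression is decreasing. It vanishes at $\theta=a$, where the two terms are $\mp(\kappa+3)/(\kappa-1)$. Hence the left hand side of (15) is at most $\log\Lambda$ on $[1,\kappa)$.

Moreover $W\le0$ on $[1,\kappa]$. This is clear for $\theta\ge a$, and $W$ is increasing on $[1,a]$ by (15). For $x,\theta\in[1,\kappa]$ we have $|1-x/\theta|\le\max(1,\kappa/\theta-1)$. Since $\Lambda\ge1$, it follows that $\log|1-x/\theta|+W(\theta)\le\log\Lambda$. Summing over the zeros of a polynomial $p$ of degree $l$, with all zeros in $[1,\kappa]$, gives
$$|p(x)|\le\Lambda^l\,p(0)^2\exp\Big(-\int\log|p|\,d\sigma\Big),\qquad x\in[1,\kappa].\tag{16}$$

*The upper bound.* Fix $i$, and let $p_0,\dots,p_{k-1}$ be orthonormal for the measure with masses $\lambda_j^2$ at the points $\lambda_j$, $j\ne i$. The total mass is at most $n\kappa^2$. By (5), and by using $(1-\lambda/\lambda_i)p_l/p_l(0)$ as a trial residual polynomial,
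$$L_i^2=\lambda_i^2\sum_{l<k}p_l(\lambda_i)^2,\qquad\rho\le\frac{\kappa}{|p_l(0)|}\quad(l<k).\tag{17}$$
Let $\theta$ be a zero of $p_l$. The polynomial $p_l/(\lambda-\theta)$ has norm at least $1/\kappa$. By $l$-point Gauss quadrature its squared norm is at most $n\kappa^2p_l'(\theta)^2$. Thus $|p_l'(\theta)|\ge1/(\kappa^2\sqrt n)$.

The partial fraction expansion of $1/p_l$ now gives
$$\int|p_l|^{-1/4}\,d\sigma\le(\kappa^2\sqrt n)^{1/4}\sum_\theta\int|t-\theta|^{-1/4}\,d\sigma(t)\lesssim\kappa^{1/2}.$$
The final bound is immediate for $l=0$. By Jensen's inequality, the exponential in (16) is $\lesssim\kappa^2$. Then (16) and (17) give $\rho^2L_i\lesssim\kappa^5\Lambda^k$, and Theorem 4 applies.

*The example.* Let $C_l$ be the Chebyshev polynomials of $[1,a]$. Take $\lambda_1=\kappa$, and let $\lambda_2,\dots,\lambda_{k+2}$ be the zeros of $C_{k+1}$. Then $\delta_1\ge(\kappa-4)/(4\kappa)\ge1/8$.

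For $p=\sum_{l\le k}c_lC_l$, discrete orthogonality gives $\sum_{j\ge2}p(\lambda_j)^2\ge\frac{k+1}2\sum_lc_l^2$. Since $|C_l(0)|\le e^{kG(0)}$, we obtain $\rho\ge e^{-kG(0)}/\sqrt2$.

Taking $q=\lambda C_{k-1}$ in (5), and using $e^{G(\kappa)}\le2\kappa$, gives
$$L_1\ge\frac{e^{kG(\kappa)}}{16\sqrt{k+1}}.$$
For $\beta=0$ we thus have $Z_1\ge\Lambda^k/(32\sqrt{k+1})$. The claim follows from Theorem 6 and $\rho^2\le n$. $\square$
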